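# TWO-POINT JENSEN INEQUALITIES AND ABSTRACT CONVEXITY FOR A CLASS OF HOMOGENEOUS COUPLINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinov proved that the upper envelopes of shifted min-type functions on the nonnegative orthant are the lower semicontinuous increasing convex-along-rays functions. We extend this theorem to a class of increasing positively homogeneous couplings, called admissible. For such a coupling the envelopes are described by lower semicontinuity and two-point Jensen inequalities if and only if the sum of any two elementary functions is an envelope. We determine exactly when this happens for nested power means with nonzero exponents, and give the inequalities explicitly. Whenever the description holds, each piecewise linear elementary function is a sum of min-type functions of disjoint groups of variables.

**Key words.** Abstract convexity, increasing convex-along-rays functions, min-type functions, power means, Jensen inequality.

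**1. Introduction.** Abstract convex analysis studies upper envelopes of subsets of a prescribed set $H$ of elementary functions. A basic problem is to recognize these envelopes without constructing their minorants. For affine functions it is solved by the Fenchel–Moreau theorem. It is also solved for the shifts of the min-type functions $x\mapsto\min\{a_ix_i: a_i>0\}$ on $\mathbf R^n_+$. Abasov and Rubinov [1] showed that the finite envelopes are the increasing convex-along-rays (ICAR) functions. Rubinov [8, Theorem 4.2] showed that the envelopes with values in $\mathbf R\cup\{+\infty\}$ are the lower semicontinuous (l.s.c.) ICAR functions. The theory was later carried over to cones in locally convex spaces [3] and to minima of arbitrary linear functions [9, 2]. In these extensions the elementary functions remain of min-type.

General couplings are studied in optimal transport. For smooth bi-twisted couplings on bi-convex domains, Figalli, Kim and McCann [4] proved that the abstract convex functions form a convex set exactly when the cross-curvature is nonnegative. Differential criteria for abstract convexity are also known in the smooth setting [10, Chapter 12]. Léger, Todeschi and Vialard [5] gave a nonsmooth version of the result of [4], based on variational $c$-segments. Nguyen [7] computed the cross-curvature of functions of a scalar product. After a change of variables these include the power means with finite nonzero exponent on the open orthant.

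In this paper we replace the minimum by other increasing positively homogeneous functions, assuming neither smoothness nor a twist condition. We work with *admissible* couplings (Definition 3.2). Every continuous increasing positively homogeneous function $\rho$ that is positive off the origin generates two of them, through $\rho(x)$ and $1/\rho(1/x)$, and the class is closed under superposition. We prove that the abstract convex functions of an admissible coupling are described by lower semicontinuity and two-point Jensen inequalities if and only if they are closed under addition (Theorem 4.2). Infinite values and the boundary of the orthant are included.

We then classify the nested power means with nonzero exponents that have this property (Theorem 5.1). The simplest case reads as follows. Let $-\infty\le p\le1$, $p\neq0$, and let $M_p^\beta(s,t)=(\beta s^p+(1-\beta)t^p)^{1/p}$ act coordinatewise. A function $f$ is an upper envelope of functions $(\sum_{a_i>0}(a_ix_i)^p)^{1/p}-c$ if and only if it is l.s.c., ICAR and

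$$f\Big(M_p^\beta\Big(\frac{\alpha}{\beta}\,x,\ \frac{1-\alpha}{1-\beta}\,y\Big)\Big)\le\alpha f(x)+(1-\alpha)f(y)\qquad(x,y\in\mathbf R^n_+,\ 0<\alpha,\beta<1).\tag{1.1}$$

For $p=1$ this is convexity. For $p=-\infty$ the inequality follows from the ICAR property, and we recover the theorem of [8]. For $p>1$ and $n\ge2$ no description by Jensen inequalities exists. Finally, we show that within our class the piecewise linear case yields only sums of min-type functions of disjoint groups of variables (Theorem 5.2).

**2. Preliminaries.** Put $\mathbf R_{+\infty}=\mathbf R\cup\{+\infty\}$, $N=\{1,\dots,n\}$ and $X=\mathbf R^n_+$. Our notation is as follows:

- inequalities between vectors and products $ax$ of vectors are coordinatewise, and $[a,x]=\sum_ia_ix_i$;
- $q(a\,\cdot)$ is the function $x\mapsto q(ax)$;
- $T(x)=\{i:x_i>0\}$, and $x\gg0$ means $T(x)=N$;
- $1/x$ has coordinates $1/x_i$ on $T(x)$ and $0$ elsewhere;
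- $e_I$ is the indicator vector of $I\subset N$, $e=e_N$, $x_I=e_Ix$ and $x_{-i}=x_{N\setminus\{i\}}$;
- $\mathbf R^I_+=\{x\in X:T(x)\subset I\}$ and $\mathbf R^I_{++}=\{x\in X:T(x)=I\}$.

DEFINITION 2.1. Let $H$ be a set of real functions on $X$. For $f:X\to\mathbf R_{+\infty}$ put $f_H=\sup\{h\in H:h\le f\}$. The function $f$ is *$H$-convex* if $f=f_H$.

When $H$ consists of the shifts of a set $L$, the function $f_H$ is the second Fenchel–Moreau conjugate $f_L^{**}$.

DEFINITION 2.2. A function $f:X\to\mathbf R_{+\infty}$ is *ICAR* if it is increasing and $t\mapsto f(tx)$ is convex on $[0,+\infty)$ for every $x\in X$. A function is *IPH* if it is finite, increasing and positively homogeneous of degree one.

REMARK 2.1. The rays must contain the origin, and the theorem of [8] has to be read in this way. The function equal to $0$ at the origin and to $1$ elsewhere is l.s.c., increasing and convex on open rays, but it is not an envelope of shifted homogeneous functions.

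**Lemma 2.1.** *A sequence of IPH functions that is bounded at $e$ has a pointwise convergent subsequence. If $L$ is a set of IPH functions, then the set $\bar L$ of finite pointwise limits of sequences from $L$ is closed under such limits.*

*Proof.* An IPH function satisfies $0\le q(x)\le q(e)\max_ix_i$. For $x\in X$ and $\varepsilon>0$ there is a rational vector $r$ with $r\le x\le(1+\varepsilon)r$, and then $q(r)\le q(x)\le(1+\varepsilon)q(r)$. Hence pointwise convergence is equivalent to convergence at rational points. Both assertions follow by a diagonal argument. □

**3. Admissible couplings.** In this section we introduce the elementary functions and give three constructions. As for min-type functions, a zero weight removes the corresponding variable.

DEFINITION 3.1. A *coupling* is a family $(\varphi_I)_{I\subset N}$ of continuous IPH functions on $X$ such that $\varphi_I(x)=\varphi_I(x_I)$, and $\varphi_I\not\equiv0$ for $I\ne\emptyset$. We put

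$$\langle a,x\rangle=\varphi_{T(a)}(ax),\qquad L=\{\langle a,\cdot\rangle:a\in X\},\qquad H=\{l-c:\ l\in L,\ c\in\mathbf R\}.$$

The set $L$ is closed under multiplication by nonnegative numbers. It contains the coordinate functions, since $\varphi_{\{i\}}$ is a positive multiple of $x_i$. Every $H$-convex function is l.s.c. and ICAR.

DEFINITION 3.2. A coupling is *admissible* if

(A1) $l(e_J\,\cdot)\in L$ for all $l\in L$ and $J\subset N$;

(A2) for all $q\in\bar L$, $I\ne\emptyset$ and $y\in\mathbf R^I_{++}$,

$$q(y)=\sup\{\varphi_I(ay):\ a\in X,\ \varphi_I(a\,\cdot)\le q\}.\tag{3.1}$$

These conditions say that the functions attached to different faces of $X$ are compatible.

**Proposition 3.1.** *An admissible coupling has the following properties.*

1) *$l(b\,\cdot)\in L$ for all $l\in L$ and $b\in X$.*
2) *For $i\in I$ there is $a\in X$ such that $\varphi_I(a)>0$ and $\varphi_I(ax)\le x_i$ for all $x$. Consequently $\langle b,\cdot\rangle$ depends on $x_i$ if and only if $i\in T(b)$.*
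3) *Formula (3.1) holds for every $H$-convex IPH function $q$.*

*Proof.* 1) This is clear for $b\gg0$, and the general case follows from (A1).

2) Apply (A2) to $q(x)=x_i$ and $y=e_I$. Then $\varphi_I(a_{-i})=0<\varphi_I(a)$, so $\varphi_I$ depends on $x_i$.

3) If $l-c\le q$, then $c\ge0$, and $l\le q$ by homogeneity. So $q$ is the envelope of its minorants from $L$. Apply (A2) to each of them. □

**Proposition 3.2.** *Let $\rho$ be a continuous IPH function with $\rho(x)>0$ for $x\ne0$. The following formulas, for $I\ne\emptyset$, define admissible couplings:*

(a) *$\varphi_I(x)=\rho(x_I)$;*

(b) *$\varphi_I(x)=1/\rho(1/x_I)$ if $I\subset T(x)$, and $\varphi_I(x)=0$ otherwise.*

*Proof.* We use the inequality $\rho(x)\ge x_i\rho(e_{\{i\}})$.

(a) Here $L=\{\rho(a\,\cdot):a\in X\}$, so (A1) holds. If $\rho(a^k\,\cdot)\to q$, then $(a^k)$ is bounded, and $q=\rho(a\,\cdot)$ for a limit point $a$. The function $\varphi_I(a\,\cdot)$ minorizes $q$ and agrees with it on $\mathbf R^I_+$.

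(b) Continuity at the boundary follows from $\varphi_I(x)\le x_i/\rho(e_{\{i\}})$ for $i\in I$. The function $l(e_J\,\cdot)$ is either $l$ or $0$, so (A1) holds.

Let $\langle a^k,\cdot\rangle\to q$ and $y\in\mathbf R^I_{++}$. We may assume $q(y)>0$. Then $\emptyset\ne T(a^k)\subset I$ for large $k$, and the vectors $b^k=1/a^k$ satisfy $\rho(b^k(1/y))\to1/q(y)$. They are therefore bounded, and we may assume $b^k\to b$. For $\delta>0$ put $a=1/(b+\delta e_I)$. Since $b^k\le b+\delta e_I$ for large $k$, we have $\varphi_I(a\,\cdot)\le q$. Also $\varphi_I(ay)\to q(y)$ as $\delta\to0$. □

EXAMPLE 3.1. Let $p\in[-\infty,+\infty]$, $p\ne0$, and let $\rho$ be the $\ell_{|p|}$-norm (or quasinorm). Use (a) for $p>0$ and (b) for $p<0$. We obtain the *power-type functions*

$$\langle a,x\rangle_p=\Big(\sum_{i\in T(a)}(a_ix_i)^p\Big)^{1/p},\qquad\langle0,x\rangle_p=0,$$

extended to the boundary by continuity. For $p=+\infty$ this is a maximum, and for $p=-\infty$ it is the min-type function. We denote the set of their shifts by $H_p$.

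Now let $N_1,\dots,N_m$ be a partition of $N$. Suppose that for $j=1,\dots,m$ we have an admissible coupling $(\varphi^j_I)$ in the variables from $N_j$, and that $(\varphi^0_K)$ is an admissible coupling in $m$ variables. Let $L^0,\dots,L^m$ be the corresponding sets. The *superposition* is the coupling

$$\varphi_I=\varphi^0_{K(I)}(\varphi^1_{I\cap N_1},\dots,\varphi^m_{I\cap N_m}),\qquad K(I)=\{j:I\cap N_j\ne\emptyset\}.$$

**Proposition 3.3.** *The superposition is admissible, and its set $L$ consists of all functions $l^0(l^1,\dots,l^m)$ with $l^j\in L^j$.*

*Proof.* Each element of $L$ has this form. Conversely, take such a function and set to zero those variables $j$ of $l^0$ for which $l^j=0$. By (A1) and Proposition 3.1, $l^0$ becomes $\varphi^0_{T(b)}(b\,\cdot)$, where $l^j\ne0$ for $j\in T(b)$. The function equals $\varphi^0_{T(b)}(b_1l^1,\dots,b_ml^m)$, which belongs to $L$. This description of $L$ gives (A1).

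Let $l_k\in L$, $l_k\to q$, $y\in\mathbf R^I_{++}$ and $K=K(I)$. Write $l_k(e_I\,\cdot)=l^0_k(l^1_k,\dots,l^m_k)$ with inner functions depending only on $x_I$. Each inner function is either zero or positive at $y$, and it is zero for $j\notin K$. By Proposition 3.1 we can move the factors $l_k^j(y)$ into $l^0_k$. So we may assume that $l^j_k(y)=1$ for $j\in K$; if a factor is zero, any inner function with this normalization will do. Then $l^0_k(e)=l^0_k(e_K)=l_k(y)$.

By Lemma 2.1 we may assume $l^j_k\to q^j$ for $j=0,\dots,m$. For fixed $x$ and $0<t<1$ we have $l_k^j(x)\ge tq^j(x)$ for $j\geq1$ and large $k$. Therefore

$$q\ge q^0(q^1,\dots,q^m),\qquad q^0(e_K)=q(y),\qquad q^j(y)=1\quad(j\in K).$$

By (A2) there is a minorant $\varphi^0_K(b\,\cdot)$ of $q^0$ with $\varphi^0_K(b)\ge tq(y)$. For $j\in K$ there is a minorant $\varphi^j_{I\cap N_j}(a^j\,\cdot)$ of $q^j$, with $T(a^j)\subset N_j$, whose value at $y$ is at least $t$. Put $a=\sum_{j\in K}b_ja^j$. Then $\varphi_I(a\,\cdot)\le q$ and $\varphi_I(ay)\ge t^2q(y)$. Letting $t\to1$ gives (A2). □

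**4. $H$-convex functions.** The result we are going to extend is the following.

**Theorem 4.1.** [8] *A function $f:X\to\mathbf R_{+\infty}$ is $H_{-\infty}$-convex if and only if it is l.s.c. and ICAR.*

Its proof compares every point with a point of one fixed ray, a step that is special to the minimum. We shall not use the theorem or its proof in this section. We fix an admissible coupling and replace rays by the following objects.

DEFINITION 4.1. An *$L$-triple* is a triple $(z;x,y)\in X^3$ such that $l(z)\le l(x)+l(y)$ for all $l\in L$. It is *exact for $l$* if equality holds for this $l$. A set $\Gamma$ of $L$-triples is *complete* if it is closed under multiplication by positive numbers and, for all $x,y\in X$ and $l\in L$, contains a triple $(z;x,y)$ exact for $l$.

Since $L$ contains the coordinate functions, every $L$-triple satisfies

$$z\le x+y.\tag{4.1}$$

DEFINITION 4.2. A function $f:X\to\mathbf R_{+\infty}$ is *convex along $\Gamma$* if $f(z)\le\alpha f(x)+(1-\alpha)f(y)$ whenever $0<\alpha<1$ and $(z;\alpha x,(1-\alpha)y)\in\Gamma$.

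DEFINITION 4.3. The coupling is *sum-stable* if $l+l'$ is $H$-convex for all $l,l'\in L$. Equivalently, sums of $H$-convex functions are $H$-convex.

Exact triples are a homogeneous form of the variational $c$-segments of [5]. The next statement adapts to our setting the equivalence found in [4, 5].

**Proposition 4.1.** *The coupling is sum-stable if and only if the set of all $L$-triples is complete. In this case every $l\in L$ is concave.*

*Proof.* Assume completeness. Let $l,l'\in L$ and $y\in\mathbf R^I_{++}$, $I\neq\emptyset$. By (A2), choose $\varphi_I(a\,\cdot)\le l$ and $\varphi_I(a'\,\cdot)\le l'$ whose values at $y$ are arbitrarily close to $l(y)$ and $l'(y)$. Take a triple $(b;a,a')$ exact for $\varphi_I(y\,\cdot)$. Since $\varphi_I(x\,\cdot)\in L$ for every $x$,

$$\varphi_I(bx)\le\varphi_I(ax)+\varphi_I(a'x)\le l(x)+l'(x),$$

and the first inequality is an equality at $x=y$. Hence $l+l'$ is $H$-convex. Moreover, (4.1) applied to a triple exact for $l$ gives $l(x+y)\ge l(x)+l(y)$, so $l$ is concave.

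Conversely, assume sum-stability and fix $l,x,y$. Choose inclusion-minimal sets $J,J'$ such that $u=x_J$ and $v=y_{J'}$ satisfy $l(u)=l(x)$ and $l(v)=l(y)$. Put $M=J\cup J'$. If $M=\emptyset$, take $z=0$.

Otherwise put $\psi=l(e_M\,\cdot)\in L$. By minimality, $\psi$ depends on every variable from $M$. By Proposition 3.1, $\psi=\varphi_M(a\,\cdot)$ with $T(a)=M$. Thus $\psi$ may replace $\varphi_M$ in (3.1).

The function $\sigma(b)=\psi(ub)+\psi(vb)$ is IPH and $H$-convex. Applying (3.1) to it at $e_M$, we find $z^k\in\mathbf R^M_+$ such that

$$\psi(z^kb)\le\psi(ub)+\psi(vb)\quad(b\in X),\qquad\psi(z^k)\to\sigma(e)=l(x)+l(y).\tag{4.2}$$

For $i\in M$, minimality gives $\psi(z^k_{-i})\le\sigma(e_{-i})<\sigma(e)$. Hence $T(z^k)=M$ for large $k$. For such $k$ and any $l'\in L$, formulas (3.1) and (4.2) give

$$l'(z^k)=\sup\{\psi(bz^k):\psi(b\,\cdot)\le l'\}\le l'(u)+l'(v)\le l'(x)+l'(y).$$

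By (4.1), $(z^k)$ has a limit point $z\in\mathbf R^M_+$. By continuity, $(z;x,y)$ is an $L$-triple exact for $l$. □

The main step is the following.

**Proposition 4.2.** *Let $\Gamma$ be a complete set of $L$-triples. Every l.s.c. ICAR function that is convex along $\Gamma$ is $H$-convex.*

The proof needs two lemmas, in which $\Gamma$ is complete, so that the coupling is sum-stable. The first turns a derivative at one point into a global minorant. It is a nonsmooth counterpart of differentiation along a $c$-segment.

**Lemma 4.1.** *Let $f:X\to\mathbf R_{+\infty}$ be increasing and convex along $\Gamma$, and let $y\in\mathbf R^I_{++}$, $I\ne\emptyset$. Suppose that the restriction of $f$ to $\mathbf R^I_{++}$ is finite near $y$ and differentiable at $y$. Then $f_H(y)=f(y)$.*

*Proof.* We show that some $q\in\bar L$ satisfies

$$f(x)\ge f(y)+q(x)-q(y)\qquad(x\in X).\tag{4.3}$$

The lemma then follows from (A2).

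Let $\lambda(x)=\sum_{i\in I}g_ix_i$ be the differential at $y$. We have $g_i\ge0$. Assume first that $g_i>0$ for all $i\in I$. By sum-stability, $\lambda$ is $H$-convex. By Proposition 3.1 and Lemma 2.1, there are functions $l_k=\varphi_I(a^k\,\cdot)\le\lambda$ converging to some $q\in\bar L$ with $q(y)=\lambda(y)$. Since $q(x)=q(x_I)$ and $f(x)\ge f(x_I)$, it suffices to prove (4.3) for $x\in\mathbf R^I_+$ with $f(x)<+\infty$.

Let $0<\alpha<1$ and $w_\alpha=\alpha x+(1-\alpha)y$. Take a triple $(z_\alpha;\alpha x,(1-\alpha)y)\in\Gamma$ exact for $l_k$, where $k=k(\alpha)$ is so large that

$$\lambda(z_\alpha)\ge l_k(z_\alpha)=\alpha l_k(x)+(1-\alpha)l_k(y)\ge\alpha q(x)+(1-\alpha)\lambda(y)-\alpha^2.\tag{4.4}$$

By (4.1), $w_\alpha-z_\alpha\in\mathbf R^I_+$. By (4.4), $\lambda(w_\alpha-z_\alpha)\le\alpha\lambda(x)+\alpha^2$. All $g_i$ are positive, so $z_\alpha-y=O(\alpha)$ as $\alpha\to0$. Differentiability and (4.4) now give

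$$\alpha f(x)+(1-\alpha)f(y)\ge f(z_\alpha)=f(y)+\lambda(z_\alpha-y)+o(\alpha)\ge f(y)+\alpha(q(x)-q(y))+o(\alpha).$$

This proves (4.3), with $q\le\lambda$.

In general, apply this case to $f+\varepsilon\sum_{i\in I}x_i$, which is convex along $\Gamma$ by (4.1). The resulting functions $q_\varepsilon\in\bar L$ are bounded at $e$ as $\varepsilon\to0$. Lemma 2.1 provides a limit $q\in\bar L$ satisfying (4.3). □

The second lemma deals with domains that miss a face of $X$. Call $z\in\mathbf R^I_+$ *$I$-essential* if $\varphi_I(z_{-i})<\varphi_I(z)$ for all $i\in I$. Such a point lies in $\mathbf R^I_{++}$.

**Lemma 4.2.** *Let $I\neq\emptyset$ and $K\subset\mathbf R^I_+$. Assume that $bx\in K$ for all $b\in X$ and $x\in K$, and that $z\in K$ whenever $(z;x,y)\in\Gamma$ and $x,y\in K$. Then either $K$ contains an $I$-essential point, or some function $\varphi_I(a\,\cdot)$ vanishes on $K$ and is positive on $\mathbf R^I_{++}$.*

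*Proof.* For $i\in I$, take $a^i$ as in part 2) of Proposition 3.1. The function $\varphi_I(a^i\,\cdot)$ is positive on $\mathbf R^I_{++}$. Suppose that none of these functions vanishes on $K$. Then there are points $u^i=a^ix^i\in K$ with $\varphi_I(u^i)>0=\varphi_I(u^i_{-i})$.

Combine the points $u^i$ one at a time, using triples from $\Gamma$ exact for $\varphi_I$. We obtain $z\in K$ such that $l(z)\le\sum_jl(u^j)$ for all $l\in L$, with equality for $\varphi_I$. Taking $l=\varphi_I(e_{-i}\,\cdot)$ gives

$$\varphi_I(z_{-i})\le\sum_j\varphi_I(u^j_{-i})<\sum_j\varphi_I(u^j)=\varphi_I(z).\qquad\square$$

*Proof* (of Proposition 4.2). The case $f\equiv+\infty$ is trivial. Otherwise $f(0)=\min f$ is finite, and $f_H(0)=f(0)$ because $H$ contains the constants. Consider the gauge

$$\mu(x)=\inf\{s>0:f(x/s)<+\infty\}\in[0,+\infty].$$

It is increasing and positively homogeneous, with $\mu(0)=0$, so it is ICAR. It is l.s.c., because $x^k\to x$ implies $x^k\ge(1-\varepsilon)x$ for large $k$.

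The gauge is also convex along $\Gamma$. Indeed, let $(z;\alpha x,(1-\alpha)x')\in\Gamma$, $s>\mu(x)$ and $s'>\mu(x')$. Put $S=\alpha s+(1-\alpha)s'$ and $\beta=\alpha s/S$. Then $(z/S;\beta x/s,(1-\beta)x'/s')\in\Gamma$. Hence $f(z/S)<+\infty$ and $\mu(z)\le S$.

Let $y\in\mathbf R^I_{++}$, $I\ne\emptyset$. We prove $f_H(y)=f(y)$ in three cases.

1) *$\mu(y)\le1$.* Take $0<t<s<1$ and $\delta>0$ with $(1+\delta)s<1$. Put $Q=\{x\in\mathbf R^I_{++}:ty_i<x_i<sy_i,\ i\in I\}$ and $A=f((1+\delta)sy)-f(0)<+\infty$. Convexity along rays gives

$$f((1+\tau)x)-f(x)\le\tau A/\delta\qquad(x\in Q,\ 0\le\tau\le\delta).$$

There is a constant $C$ such that $x'\le(1+C\|x'-x\|)x$ for $x,x'\in Q$. Thus $f$ is locally Lipschitz on $Q$. By Rademacher's theorem it is differentiable at some $y'\in Q$. Lemma 4.1 gives

$$f_H(y)\ge f_H(y')=f(y')\ge f(ty).$$

Let $t\to1$ and use lower semicontinuity.

2) *$1<\mu(y)<+\infty$.* The function $\mu$ is finite on the ray through $y$, so case 1 applies to $\mu$ in place of $f$. Hence some $h\in H$ satisfies $h\le\mu-1$ and $h(y)>0$. Since $h\le0$ on $\operatorname{dom}f$, we have $f(0)+kh\le f$ for all $k>0$. Therefore $f_H(y)=+\infty$.

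3) *$\mu(y)=+\infty$.* The set $K=\{x\in\mathbf R^I_+:\mu(x)<+\infty\}$ satisfies the assumptions of Lemma 4.2 and misses $\mathbf R^I_{++}$. So some $h=\varphi_I(a\,\cdot)$ vanishes on $K$ and has $h(y)>0$. If $x\in\operatorname{dom}f$, then $x_I\in K$ and $h(x)=h(x_I)=0$. We conclude as in case 2. □

**Theorem 4.2.** *For an admissible coupling the following assertions are equivalent.*

(i) *The coupling is sum-stable.*

(ii) *There is a complete set of $L$-triples.*

(iii) *A function $f:X\to\mathbf R_{+\infty}$ is $H$-convex if and only if it is l.s.c. and, for all $x,y,z\in X$ and $0<\alpha<1$,*

$$l(z)\le\alpha l(x)+(1-\alpha)l(y)\ \text{ for all }l\in L\quad\Longrightarrow\quad f(z)\le\alpha f(x)+(1-\alpha)f(y).\tag{4.5}$$

*If $\Gamma$ is any complete set, the $H$-convex functions are exactly the l.s.c. ICAR functions that are convex along $\Gamma$.*

*Proof.* Proposition 4.1 gives (i)⇔(ii). Every $H$-convex function is l.s.c. and satisfies (4.5). Condition (4.5) implies monotonicity (take $x=y\ge z$), convexity along rays, and convexity along every set of $L$-triples. So Proposition 4.2 gives (ii)⇒(iii) and the last assertion. Finally, $l+l'$ is continuous and satisfies (4.5), so (iii)⇒(i). □

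The theorem passes to ordered spaces by means of the functions used in [3]. Let $C_1,\dots,C_n$ be nonzero closed pointed convex cones in locally convex spaces, each ordered by itself. For $x,y\in C_i$, $y\ne0$, put $\ell(x,y)=\max\{t\ge0:x-ty\in C_i\}$.

**Corollary 4.1.** *Let the coupling be admissible and sum-stable. A function $f:C_1\times\dots\times C_n\to\mathbf R_{+\infty}$ is an upper envelope of functions*

$$x\mapsto h(\ell(x_1,y_1),\dots,\ell(x_n,y_n)),\qquad h\in H,\ y_i\in C_i\setminus\{0\},$$

*if and only if it is increasing and each function $f_y(t)=f(t_1y_1,\dots,t_ny_n)$ on $X$ is l.s.c. and satisfies (4.5).*

*Proof.* Necessity follows from the homogeneity of $\ell(\cdot,y)$ and Proposition 3.1. Conversely, $f(x)\ge f_y(\ell(x_1,y_1),\dots,\ell(x_n,y_n))$, with equality if $y_i=x_i$ whenever $x_i\ne0$. Apply Theorem 4.2 to $f_y$. □

The case $n=1$ is the known representation of ICAR functions on a cone [3].

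EXAMPLE 4.1. Take $w\gg0$ with $\sum_iw_i=1$ and $\theta>0$, and write $x^w=\prod_ix_i^{w_i}$. Construction (a) with $\rho(x)=\sum_ix_i+\theta x^w$ gives a sum-stable coupling (compare the smooth couplings in [4, Example 3.5]).

Indeed, $(x+y)^w\ge x^w+y^w$. By continuity there is $s\ge0$ such that $z=x+y-\theta sw$ lies in $X$ and $z^w=x^w+y^w+s$. By the inequality of arithmetic and geometric means,

$$\rho(bz)=\rho(bx)+\rho(by)-\theta s([b,w]-b^w)\le\rho(bx)+\rho(by),$$

with equality at $b=e$. Rescaling the variables gives triples exact for $\rho(a\,\cdot)$ when $a\gg0$. If $a$ has a zero coordinate, take $z=(x+y)_{T(a)}$.

**5. Power-type and piecewise linear couplings.** Let $n\ge2$. Consider a rooted tree with set of leaves $N$, in which each inner vertex $v$ has at least two children and carries an exponent $p_v\in[-\infty,+\infty]\setminus\{0\}$. Attach to each inner vertex a power-type function $k_v$ of exponent $p_v$, and define

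$$l_i(x)=x_i\quad(i\in N),\qquad l_v=k_v\big((l_w)_{w\text{ a child of }v}\big).$$

By Propositions 3.2 and 3.3, the functions obtained at the root form the set $L$ of an admissible coupling. We call it a *nested power-type coupling*.

DEFINITION 5.1. A *chain* assigns to each inner vertex $v$ a power-type function $m_v(s,t)$ of two variables with exponent $p_v$. We require $m_v(s,t)\le s+t$ at the root, and $m_w\le m_v$ whenever the inner vertex $w$ is a child of $v$. For $x,y\in X$, let $m(x,y)$ be the vector with coordinates $m_{v(i)}(x_i,y_i)$, where $v(i)$ is the parent of the leaf $i$.

As before, $M_p^\beta$ is the power mean with weights $\beta$ and $1-\beta$, and $M_{-\infty}^\beta=\min$.

**Theorem 5.1.** *A nested power-type coupling is sum-stable if and only if*

$$p_v\le1\ \text{ for all }v,\qquad p_w\le p_v\ \text{ whenever the inner vertex }w\text{ is a child of }v.\tag{5.1}$$

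*In this case $f:X\to\mathbf R_{+\infty}$ is $H$-convex if and only if it is l.s.c., ICAR and*

$$f\big(m(\alpha x,(1-\alpha)y)\big)\le\alpha f(x)+(1-\alpha)f(y)$$

*for all chains $m$, all $x,y\in X$ and $0<\alpha<1$.*

*Proof.* 1) Assume (5.1). By Theorem 4.2 it suffices to show that the triples $(m(x,y);x,y)$ form a complete set. This set is clearly closed under multiplication by positive numbers.

Since $k_v$ and $m_v$ have the same exponent, changing the order of summation (or of minimization) gives

$$k_v\big((m_v(s_w,t_w))_w\big)=m_v(k_v(s),k_v(t)).\tag{5.2}$$

Let $l\in L$ and $z=m(x,y)$. We claim that $l_v(z)\le m_v(l_v(x),l_v(y))$ for every inner vertex $v$. For each child $w$ of $v$ we have $l_w(z)\le m_v(l_w(x),l_w(y))$. This holds by definition if $w$ is a leaf, and otherwise by induction and $m_w\le m_v$. Applying $k_v$ and (5.2) proves the claim. At the root it gives $l(z)\le l(x)+l(y)$.

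Regard $s+t$, which has exponent $1$, as the function attached to a parent of the root. All the above inequalities are equalities if each $m_v$ agrees with the function of its parent at the point $(l_v(x),l_v(y))$. Such a chain can be built from the root downwards, using the following fact.

*If $r\le p\le1$, $m$ is a power-type function of exponent $p$ and $(s,t)\in\mathbf R^2_+$, then some power-type function $m'\le m$ of exponent $r$ agrees with $m$ at $(s,t)$.*

If $r=p$, or $m$ depends on at most one variable, take $m'=m$. If $s=0$ or $t=0$, set the corresponding variable of $m$ to zero. Otherwise $m(\xi,\eta)=m(s,t)M_p^\beta(\xi/s,\eta/t)$ for some $0<\beta<1$. Replace $p$ by $r$ in this formula and use $M_r^\beta\le M_p^\beta$.

2) Assume that (5.1) fails. If some $p_v>1$, then $L$ contains the $\ell_{p_v}$-norm of two variables. This function is not concave, so the coupling is not sum-stable by Proposition 4.1.

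Otherwise $p=p_v<r=p_w\le1$ for a child $w$ of some $v$. Choose leaves $1,2$ below different children of $w$, and a leaf $3$ below another child of $v$ (a child may itself be the leaf). The functions of $L$ that depend only on $x_1,x_2,x_3$ are exactly the functions $l=k(k'(x_1,x_2),x_3)$, where $k$ and $k'$ are power-type functions of exponents $p$ and $r$. On positive vectors each of them satisfies

$$l(x)\ge l(e)\,M_p^\gamma(M_r^\delta(x_1,x_2),x_3)$$

for some $\gamma,\delta\in[0,1]$, with equality if $p$ is finite.

Suppose that the coupling is sum-stable, and let $0<\beta<1$. Then $\sigma(x)=M_p^\beta(x_1,x_3)+M_p^\beta(x_2,x_3)$ is $H$-convex. Apply (3.1) at $e_{\{1,2,3\}}$ and pass to a limit point of the parameters. We obtain $\gamma,\delta\in[0,1]$ such that

$$2M_p^\gamma(M_r^\delta(x_1,x_2),x_3)\le\sigma(x)\qquad(x_1,x_2,x_3>0),\tag{5.3}$$

with equality at $(1,1,1)$.

If $p$ is finite, comparing gradients at this point gives $\gamma=\beta$ and $\delta=1/2$. At $(1+s,1-s,1)$, inequality (5.3) becomes

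$$2-\beta(1-r)s^2\le2-\beta(1-\beta)(1-p)s^2+o(s^2).$$

Hence $1-r\ge(1-\beta)(1-p)$, which is false for small $\beta$.

If $p=-\infty$, the right side of (5.3) at $(1+s,1-s,1)$ is $2-|s|$. The left side is at least $2-O(s^2)$ when $(2\delta-1)s\ge0$. This is again a contradiction. □

**Corollary 5.1.** *Let $-\infty\le p\le1$, $p\ne0$. A function $f:X\to\mathbf R_{+\infty}$ is $H_p$-convex if and only if it is l.s.c., ICAR and satisfies (1.1). For $p>1$ the $H_p$-convex functions are not closed under addition, so no family of Jensen inequalities singles them out among the l.s.c. ICAR functions.*

*Proof.* Take the tree with one inner vertex. The exact triples constructed above use only the functions $0$, $\xi$, $\eta$ and $M_p^\beta(\xi/\beta,\eta/(1-\beta))$. These functions therefore generate a complete set. The inequalities for the first three follow from the ICAR property, and the remaining ones are (1.1). The last assertion follows from Theorem 5.1, since Jensen inequalities are preserved by addition. □

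REMARK 5.1. Let $p=-\infty$, and let $z$ be the argument of $f$ on the left of (1.1). Then $x\ge\frac\beta\alpha z$ and $y\ge\frac{1-\beta}{1-\alpha}z$, so every ICAR function satisfies (1.1). Thus Theorem 4.1 is the case $p=-\infty$ of Corollary 5.1.

REMARK 5.2. For finite $p$, condition (1.1) is ordinary convexity in $n+1$ variables. Put

$$F(u,t)=f(t^{1-1/p}u^{1/p})\qquad(u\in X,\ t>0),$$

where zero coordinates of $u$ remain zero. Let $(u,t)$ and $(u',t')$ correspond to $x$ and $y$, and assume $T(u)=T(u')$ if $p<0$. Their convex combination with weights $\alpha$ and $1-\alpha$ corresponds to the argument on the left of (1.1), with $\beta=\alpha t/(\alpha t+(1-\alpha)t')$.

Hence, for $0<p\le1$, condition (1.1) says that $F$ is convex on $X\times(0,+\infty)$. For $p<0$ the left side of (1.1) is unchanged when $x,y$ are replaced by $x_I,y_I$ with $I=T(x)\cap T(y)$. So, for increasing $f$, condition (1.1) says that $F$ is convex on each set $\mathbf R^I_{++}\times(0,+\infty)$.

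It follows that every l.s.c. ICAR function is within a small dilation of a function that becomes convex on each face after this substitution. The idea of convexifying monotone functions by power substitutions is known in global optimization [6].

**Corollary 5.2.** *If $f$ is l.s.c. and ICAR and $-\infty<p<0$, then $f(n^{1/p}x)\le f_{H_p}(x)\le f(x)$ for all $x\in X$. The factor $n^{1/p}$ cannot be increased.*

*Proof.* Use Theorem 4.1 and the inequalities $n^{1/p}\langle a,x\rangle_{-\infty}\le\langle a,x\rangle_p\le\langle a,x\rangle_{-\infty}$. For $f(x)=\min_ix_i$, every nonzero minorant $\langle a,\cdot\rangle_p$ has $a\gg0$ and $a\le e$. Hence $f_{H_p}(e)=n^{1/p}$. □

Trees with exponent $1$ at the root and $-\infty$ at its inner children give sum-stable couplings whose elementary functions are piecewise linear. We finish by showing that no other piecewise linear functions can occur.

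**Theorem 5.2.** *Consider any admissible sum-stable coupling. Let $l\in L$ be nonzero and piecewise linear with finitely many pieces. Then there are disjoint nonempty sets $B_1,\dots,B_k\subset N$ and numbers $a_i>0$ such that*

$$l(x)=\sum_{j=1}^k\min_{i\in B_j}a_ix_i.$$

*Proof.* After rescaling the variables we may take $l=\varphi_I$. By (4.1) the whole argument stays in the variables from $I$, so we write it for $I=N$. By Proposition 4.1, $l$ is concave. Hence $l(x)=\min_{c\in C}[c,x]$ for a finite set $C$. For $x\gg0$ let $C(x)$ be the set of minimizers, and put

$$W_x=\{w\in\mathbf R^n:[c-c',w]=0\text{ for all }c,c'\in C(x)\},\qquad V_x=\{\xi\in\mathbf R^n:x\xi\in W_x\}.$$

The subspace $V_x$ contains $e$. It consists of those $\xi$ for which $t\mapsto l(x(e+t\xi))$ is differentiable at $0$.

By Lemma 4.2 with $K=X$, there exist $N$-essential points. Choose such a point $y$ for which $V=V_y$ has the least dimension. Let $x\gg0$ and $\varepsilon>0$, and take a triple $(z;x,\varepsilon y)$ exact for $l$. Then

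$$l(zb)\le l(xb)+\varepsilon l(yb)\quad(b\in X),\qquad\text{with equality at }b=e.\tag{5.4}$$

Taking $b=e_{-i}$ shows that $z$ is essential. Now take $b=e+t\xi$ with $\xi\in V_z$. The right side of (5.4) is concave in $t$ and is touched from below at $0$ by a function differentiable there. So it is differentiable at $0$, and so are both of its concave summands. Thus $V_z\subset V_x\cap V$, and the choice of $y$ gives

$$V_z=V\subset V_x.\tag{5.5}$$

If $b\in V$ is close to $e$, then $C(yb)=C(y)$, and the inclusion $V\subset V_{yb}$ means $bV\subset V$. Such vectors $b$ span $V$. Hence $V$ is a subalgebra of $\mathbf R^n$ containing $e$. It is therefore spanned by the vectors $e_B$, where $B$ runs over the blocks of a partition of $N$.

For $x\gg0$, the piecewise linear function $(t_B)\mapsto l(\sum_Bt_Bx_B)$ is differentiable along every line in the open orthant, by (5.5). So it is linear, and by continuity

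$$l(x)=\sum_Bl(x_B)\qquad(x\in X).$$

The inequalities (5.4) with $b=e_B$ add up to an equality. Consequently $l(z_B)=l(x_B)+\varepsilon l(y_B)$ for each block.

Fix a block $B$. By (5.5), $z_B$ spans the subspace of vectors in $W_z$ supported on $B$. There are only finitely many subspaces $W_z$, so all the vectors $z_B$ lie on finitely many rays. Since $z$ is essential, $l$ is positive on these rays away from the origin. Let $w^1,\dots,w^d\in\mathbf R^B_{++}$ be the points of these rays at which $l=1$.

Put $P=\{u\in\mathbf R^B_+:l(u)\ge1\}$. For $u\in P$, apply the construction to $x=u+\varepsilon e$. Then $l(z_B)\ge1$, so (4.1) gives $w^j\le z_B\le u+\varepsilon(e+y)$ for some $j$. Letting $\varepsilon\to0$, we obtain

$$P=\bigcup_{j=1}^d(w^j+\mathbf R^B_+).$$

But $P$ is a convex polyhedron, and this formula shows that all its facets lie in hyperplanes $u_i=\text{const}$. Hence $P=w^j+\mathbf R^B_+$ for a single $j$. By homogeneity, $l(x_B)=\min_{i\in B}x_i/w^j_i$. □
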